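# Conserving Safe Actions with Probability One and Minimal Exposure

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent that removes actions whose damage rate reaches a tolerance $\mu>0$, while trying them only finitely often, risks removing safe actions too. Existing guarantees bound this loss in expectation. We ask when it can be bounded with probability one, and at what exposure. For multi-armed bandits, a fraction $c$ of the safe arms can be conserved almost surely if and only if their number is known to within a factor $c$. We then find the least exposure exactly. A rule that quarantines the arms with the highest record likelihood ratios is minimax optimal for every number of arms, and simultaneously for every admissible number of unsafe arms. Keeping $n$ of $N$ safe arms costs about $(H_N-H_{N-n})/\mathrm{kl}$ pulls per unsafe arm, where $H_N$ is the harmonic number and $\mathrm{kl}$ is the divergence between unsafe and safe arms. For Markov Decision Processes (MDPs), a graded barrier also achieves almost sure conservation with finite expected exposure. It pays an additional logarithmic term, which we show to be unavoidable.

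**Index Terms:** safe learning, sequential tests, multi-armed bandits, Markov processes.

## I. Introduction

A learner that screens its actions for safety has two competing goals. It should try unsafe actions few times, and it should leave most safe actions available. Castellano, Min, Bazerque and Mallada [1] measure these by the *exposure* and the *conservation ratio*.

Their results cover two settings. When any chance of damage makes an action unsafe, one damage event is conclusive, and all safe actions are kept with probability one. When a damage rate $\mu>0$ is tolerated, their Relaxed Inspector runs a separate sequential test on each arm. Exposure remains finite, but conservation holds only on average. If the safe arms have positive damage rates, there is a positive probability that all of them are discarded.

A plant that needs $n$ working machines requires more than an average. We therefore ask whether conservation can be almost sure in the relaxed setting too, and what the least exposure compatible with it is.

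### A. Contributions

We identify the prior knowledge that almost sure conservation requires (Theorem 1). Our main result is that one simple algorithm has the least worst-case exposure among all learners with the same conservation guarantee (Theorem 3 and Corollary 1). This statement involves no asymptotics and no constant factors.

We also extend exact optimality to matroid constraints, and remove the need to know the slack between safe and unsafe arms. For MDPs we give upper and lower bounds, but do not claim exact optimality.

### B. Related work

**Bounded regret.** Finitely many pulls of bad arms suffice when a separating level is known and only one good arm is wanted [3]–[5]. Thus the possibility of keeping one safe arm is known, and so is the idea of returning to an abandoned arm. See [6] for MDPs, and [7] for the tension between bounded exposure and consistency in clinical allocation.

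**Exact solutions** are known for a single one-sided test [8], for two arms and two states of nature [9], [10], for one good arm among many [11], and for the search for one good population under a given prior [12]. Procedures that identify several anomalous streams using their number are optimal asymptotically, as the error probability vanishes [13], [14]. We know of no earlier exact solution with arbitrarily many arms to keep and arbitrarily many to avoid.

**Index policies.** Our optimality proof uses Weber's prevailing charge [15] and a running-supremum representation in the spirit of [16]. Undiscounted and matroid versions of the index theorem appear in [17], [18]. These works assume independent arms, whereas fixing the number of unsafe arms makes them dependent. We bridge this gap by changing the law of one arm at a time.

### C. Outline of the paper

Section II treats bandits and Section III treats MDPs. Section IV evaluates the optimum numerically, and Section V concludes. Supporting proofs are in the Appendix.

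## II. Multi-armed bandits

There are $K$ arms. Arm $a$ has a tape of independent Bernoulli($\mu_a$) damage indicators, and its $k$-th pull reveals the $k$-th entry. The tapes are independent. A *learner* is any randomized rule that pulls one arm per round, and it may stop.

Fix $0<\varepsilon<\mu<1$. An arm is *unsafe* if $\mu_a\ge\mu$, *safe* if $\mu_a<\mu$, and *sound* if $\mu_a\le\mu-\varepsilon$. We count the boundary as unsafe, as in the appendix of [1], so that worst cases are attained. We write $M$ and $N$ for the numbers of unsafe and sound arms.

**Definition 1.** Let $\sigma_a\in\{0,1,\dots,\infty\}$ be the total number of pulls of arm $a$. The *exposure* is $E_\infty=\sum_{a\text{ unsafe}}\sigma_a$. An arm is *conserved* if $\sigma_a=\infty$. The *conservation ratio* $C_\infty$ is the fraction of safe arms that are conserved.

**Definition 2.** A learner is *$n$-conserving* if, on every instance with $N\ge n$, it conserves at least $n$ safe arms with probability one.

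For the inspectors of [1] with their $\lambda$-soft sampling, the conserved arms are exactly those never discarded.

### A. When certainty is possible

**Theorem 1.** Let $1\le N_0\le N_1\le K$ and $c\in(0,1]$. Consider all instances with between $N_0$ and $N_1$ safe arms. Some learner achieves $E_\infty<\infty$ and $C_\infty\ge c$ almost surely on all of them if and only if $N_0\ge cN_1$. In that case $\mathbb E[E_\infty]<\infty$ can be achieved as well.

*Proof.* Give $N_0$ arms mean $\mu/2$ and the others mean $\mu$. For some $m$, there is a positive probability that each of the latter is pulled at most $m$ times. This event involves only the first $m$ entries of their tapes. It therefore keeps positive probability when $N_1-N_0$ of those means are lowered to $\mu/2$. On this event $C_\infty\le N_0/N_1$, which proves necessity.

Sufficiency follows from Theorem 4 below with $n=N_0$. ∎

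**Remark 1.** Discarding must be reversible. Suppose $1\le n<K$ and a learner permanently discards $K-n$ arms after some finite history. That history also has positive probability when one of the remaining arms has mean $\mu$ and all other arms have mean $\mu-\varepsilon$. The learner is then not $n$-conserving.

### B. The Quarantine Inspector

Let $\Lambda_a(k)$ be the log-likelihood ratio of mean $\mu$ against mean $\mu-\varepsilon$ after $k$ pulls of arm $a$, with $\Lambda_a(0)=0$. Its *record* is $R_a(k)=\max_{0\le j\le k}\Lambda_a(j)$, and its *final record* is $R_a=\sup_kR_a(k)$, taken over the whole tape. Put

$$
\mathrm{kl}=\mathrm{kl}(\mu,\mu-\varepsilon),\qquad \omega=\log\frac{\mu}{\mu-\varepsilon},\qquad \gamma=\frac{\varepsilon^2}{8\mu},
$$

where $\mathrm{kl}(\cdot,\cdot)$ is the Bernoulli Kullback–Leibler divergence. We use the following standard estimates.

**Lemma 1.** Let $r\ge0$.

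1. Almost surely, each record $R_a(k)$ is eventually constant or tends to infinity. The first case holds for sound arms and the second for unsafe arms.
2. For a sound arm, $\mathbb P(R_a\ge r)\le e^{-r}$ and $\mathbb P(\exists j>k:\Lambda_a(j)>0)\le e^{-\gamma k}$. If $\mu_a=\mu-\varepsilon$, then also $\mathbb P(R_a>r)\ge e^{-r-\omega}$.
3. For an unsafe arm, $\tau_a(r)=\min\{k:\Lambda_a(k)>r\}$ satisfies $\mathbb E[\tau_a(r)]\le(r+\omega)/\mathrm{kl}$ and $\mathbb P(\tau_a(r)>k)\le e^{r/2-\gamma k}$.
4. If nonnegative integer variables $Z_1,\dots,Z_m$ satisfy $\mathbb P(Z_i>k)\le ue^{-vk}$ with $u\ge1$ and $v>0$, then $\mathbb E[\max_iZ_i]\le1+(1+\log(um))/v$.

*Proof.* See Appendix A. ∎

The algorithm sets an arm aside only while $n$ other arms look better.

> **Algorithm 1: Quarantine Inspector**
>
> **Input:** quota $n\in\{0,\dots,K\}$, tolerance $\alpha\in(0,1]$. Put $\theta=\log(1/\alpha)$.
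>
> Give the arms independent uniform labels in $[0,1]$. The *key* of an arm is the pair (current record, label), ordered lexicographically.
>
> **In each round:**
> 1. The *candidates* are the $n$ arms with the smallest keys, together with all arms whose record is below $\theta$.
> 2. Pull a least-pulled candidate and update its record. Stop if there is no candidate.

With $n=0$ this is the discarding rule of the Relaxed Inspector. With $\alpha=1$ there are exactly $n$ candidates at all times.

The outcome can be read directly from the tapes. Let $\kappa_a(k)$ be the key after $k$ pulls and $\kappa_a$ the final key. Let $\kappa^*$ be the $n$-th smallest final key, taken below all keys if $n=0$.

**Lemma 2.** Suppose at least $n$ final records are finite. Then, almost surely,

$$
\sigma_a=\inf\{k\ge0:\ R_a(k)\ge\theta\ \text{ and }\ \kappa_a(k)>\kappa^*\}\quad\text{for every }a, \tag{1}
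$$

and the candidate set eventually equals $W=\{a:R_a<\theta\text{ or }\kappa_a\le\kappa^*\}$.

*Proof.* At all times $n$ arms have keys at most $\kappa^*$. An arm that meets both conditions in (1) is therefore never a candidate again, which gives "$\le$" in (1).

By Lemma 1(1), the keys then change finitely often, so the candidate set is eventually a constant set $C$. The arms in $C$ are pulled forever, so they carry their final keys and (1) holds for them.

An arm outside $C$ has record at least $\theta$. Its key exceeds the final keys of $n$ arms, and hence exceeds $\kappa^*$. This gives "$\ge$". Finally, finite final records are attained, so the infimum in (1) is infinite exactly on $W$. ∎

Write $H_j=\sum_{i=1}^j1/i$ and $g=N/(N-n+1)$. Let $X$ be the $n$-th smallest of $N$ independent standard exponential variables, with $X=0$ if $n=0$, and put

$$h=\mathbb E[\max\{\theta,X\}].$$

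If $\alpha=1$, then $h=H_N-H_{N-n}$. In general Markov's inequality gives $\mathbb P(X>r)\le ge^{-r}$, so $h\le1+\max\{\theta,\log g\}$.

**Theorem 2.** If $N\ge n$, Algorithm 1 has the following properties.

1. Almost surely the candidate set settles on at least $n$ arms, all of them safe. Each sound arm is a candidate at all times with probability at least $1-\alpha$.
2. The exposure satisfies $\mathbb E[E_\infty]\le M(h+\omega)/\mathrm{kl}$.
3. If $M+N=K$, the last round $T$ that changes the candidate set satisfies $\mathbb E[T]\le K(3+2\log K+h/2)/\gamma$.

*Proof.* Part 1 follows from Lemmas 1 and 2.

Let $r$ be the maximum of $\theta$ and the $n$-th smallest final record of a sound arm, with $r=\theta$ if $n=0$. These records are independent and stochastically below standard exponentials, so $\mathbb E[r]\le h$. By (1), an unsafe arm has $\sigma_a\le\tau_a(r)$. Its tape is independent of $r$, so Lemma 1(3) gives part 2.

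For part 3, let $Z_a=\tau_a(r)$ for an unsafe arm. For a sound arm, let $Z_a$ be the last $k$ with $\Lambda_a(k)>0$, or zero if there is none. Put $Z=\max_aZ_a$.

In each round up to $T$, some candidate has yet to set a record during the run, since otherwise the candidates would never change. That candidate has fewer than $Z$ pulls, and so does the arm actually pulled. Hence $T\le KZ$. Apply Lemma 1(4) to the sound arms and, conditionally on $r$, to the unsafe arms. This gives $\mathbb E[Z]\le2+(2+2\log K+h/2)/\gamma$, and $2\le1/\gamma$. ∎

**Remark 2.** The term $\omega/\mathrm{kl}$ accounts for overshoot. It cannot be replaced by $1$, as is done in [1, Lemma 3]. For $\alpha$ just below one, an arm of mean $\mu$ still needs $1/\mu$ pulls on average to show any damage.

### C. Exact optimality

For a set $F$ of arms, the *extreme instance* $\mathbb P_F$ gives mean $\mu$ to the arms in $F$ and mean $\mu-\varepsilon$ to the others. Put

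$$
L_a(k)=e^{\Lambda_a(k)},\qquad Y_a=e^{R_a},\qquad \beta=\mathbb E_\emptyset\Big[\big(1-\sup_{k\ge1}L_a(k)\big)_+\Big].
$$

We have $\beta>0$. Indeed, after an initial pull without damage $L_a(1)<1$, and by Ville's inequality $L_a$ later reaches any given level in $(L_a(1),1)$ with probability less than one.

The next lemma relates the exposure to an arm when it is unsafe to a price $Y_a$ paid for conserving it when it is sound.

**Lemma 3.** For every learner, every set $G$ and every $a\notin G$,

$$
\beta\,\mathbb E_{G\cup\{a\}}[\sigma_a]\ \ge\ \mathbb E_G\big[Y_a\mathbf 1\{\sigma_a=\infty\}\big]. \tag{2}
$$

Equality holds if the learner *stops at records*, meaning that $\Lambda_a(\sigma_a)=R_a(\sigma_a)$ holds $\mathbb P_G$-almost surely on $\{\sigma_a<\infty\}$.

*Proof.* Let $\mathcal F_k$ be generated by the first $k$ entries of tape $a$, all other tapes, and the learner's randomness. Then $\{\sigma_a>k\}\in\mathcal F_k$. On $\mathcal F_k$, the density of $\mathbb P_{G\cup\{a\}}$ with respect to $\mathbb P_G$ is $L_a(k)$. Therefore

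$$
\mathbb E_{G\cup\{a\}}[\sigma_a]=\sum_{k\ge0}\mathbb E_G\big[L_a(k)\mathbf 1\{\sigma_a>k\}\big].
$$

Define $V_k=\sup_{j\ge k}L_a(j)$. Under $\mathbb P_G$, this sequence decreases from $V_0=Y_a<\infty$ to $V_\infty=0$. Its decrements are

$$
V_k-V_{k+1}=L_a(k)\Big(1-\sup_{j>k}\frac{L_a(j)}{L_a(k)}\Big)_+ .
$$

The last factor is independent of $\mathcal F_k$ and has mean $\beta$. Summing these nonnegative terms over $k<\sigma_a$ gives the identity

$$
\beta\,\mathbb E_{G\cup\{a\}}[\sigma_a]=\mathbb E_G[V_0-V_{\sigma_a}].
$$

The integrand is nonnegative and equals $Y_a$ when $\sigma_a=\infty$. It vanishes when $\sigma_a$ is a finite record time. ∎

**Theorem 3 (Exact optimality).** Fix $n$, $\alpha$ and $1\le M\le K-n$. Consider any learner that, on the extreme instances with $M-1$ unsafe arms,

- **(a)** conserves at least $n$ safe arms almost surely, and
- **(b)** conserves at least as many safe arms as Algorithm 1, in expectation and averaged over these instances.

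Then its expected exposure, averaged over the extreme instances with $M$ unsafe arms, is at least that of Algorithm 1. If $\alpha=1$, then (b) follows from (a).

*Proof.* Counting each unsafe arm separately gives

$$
\sum_{|F|=M}\mathbb E_F[E_\infty]=\sum_{|G|=M-1}\ \sum_{a\notin G}\mathbb E_{G\cup\{a\}}[\sigma_a].
$$

Under $\mathbb P_G$, let $C$ be the set of safe arms that the learner conserves. Lemma 3 yields

$$
\beta\sum_{|F|=M}\mathbb E_F[E_\infty]\ \ge\ \sum_{|G|=M-1}\mathbb E_G\Big[\sum_{a\in C}Y_a\Big]. \tag{3}
$$

Both conditions in (1) depend on $k$ only through the record. Algorithm 1 therefore stops at records, and for it (3) is an equality with $C=W$.

The set $W$ consists of all arms with $Y_a<1/\alpha$, completed if necessary to size $n$ by the arms with the next smallest $Y_a$. It therefore minimizes $\sum_{a\in C}(Y_a-1/\alpha)$ over all sets with $|C|\ge n$. By (a), almost surely,

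$$
\sum_{a\in C}Y_a\ \ge\ \sum_{a\in W}Y_a+\frac{|C|-|W|}{\alpha}.
$$

Insert this in (3). By (b), the last term makes a nonnegative total contribution, which proves the claim. If $\alpha=1$, then $|W|=n$, so (a) implies (b). ∎

**Corollary 1 (Minimax exposure).** Let $n\ge1$ and $1\le M\le K-n$. Consider all instances with $M$ unsafe arms and $N=K-M$ sound arms. Among $n$-conserving learners, Algorithm 1 with $\alpha=1$ minimizes the worst-case expected exposure. The minimum equals

$$
M\,\frac{H_N-H_{N-n}+\eta}{\mathrm{kl}}\qquad\text{for some }|\eta|\le\omega. \tag{4}
$$

*Proof.* Couple the tapes monotonically in the means. Lowering the mean of a sound arm can only lower $\kappa^*$. Raising the mean of an unsafe arm can only raise its keys, and leaves $\kappa^*$ unchanged. By (1), the extreme instances are thus the worst for Algorithm 1. The random labels make its expected exposure the same on all of them. Theorem 3 now gives minimax optimality.

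The upper bound in (4) is Theorem 2(2). For the lower bound, let $r$ be the $n$-th smallest final record on an extreme instance. By Lemma 1(2), each sound arm's $R_a+\omega$ is stochastically above a standard exponential. Hence $\mathbb E[r]\ge H_N-H_{N-n}-\omega$. An unsafe arm stops with $\Lambda_a(\sigma_a)\ge r$, so Wald's identity gives $\mathrm{kl}\cdot\mathbb E[\sigma_a]\ge\mathbb E[r]$. ∎

**Remark 3.** The algorithm does not use $M$, so it is optimal for all these values of $M$ at once. Its conservation ratio on these instances is exactly $n/N$. To guarantee this ratio in expectation, the Relaxed Inspector uses the threshold $\log\frac N{N-n}$, which is at least $H_N-H_{N-n}$. Given a valid quota, certainty therefore does not worsen the exposure bound. Moreover, (4) stays finite at $n=N$, where every safe arm is conserved.

### D. Structured requirements

Sometimes the conserved arms must have a structure, such as one machine at each station or a spanning tree of links. Suppose the acceptable working sets are the bases of a matroid. Call a set $F$ *tolerable* if some basis avoids it. Modify Algorithm 1 by taking as candidates the basis chosen greedily in increasing order of keys.

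**Proposition 1.** On every extreme instance with tolerable $F$, this learner almost surely conserves a basis of safe arms and has finite expected exposure. Among all learners with this conservation property, it minimizes $\sum_{F\text{ tolerable},\,|F|=M}\mathbb E_F[E_\infty]$ for every $M$.

*Proof.* See Appendix B. ∎

### E. Unknown slack

The record can be replaced by a score that does not involve $\varepsilon$. For a given arm, let $\hat\mu(k)$ be its sample mean after $k$ pulls, and define

$$
T_j=\inf\Big\{k\ge2^j:\ \hat\mu(k)\ge\mu-\sqrt{\mu2^{-j}}\Big\},\qquad j=0,1,\dots
$$

Its *level* after $k$ pulls is the least $j$ with $T_j>k$.

**Theorem 4.** Run Algorithm 1 with $n\ge1$ and $\alpha=1$, using levels in place of records. On every instance with at least $n$ safe arms, it almost surely settles on $n$ safe arms. For every $\varepsilon\in(0,\mu)$ at which the number of sound arms is $N\ge n$,

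$$
\mathbb E[E_\infty]\le272\,M\,\frac{\mu}{\varepsilon^2}\Big(1+\log\frac N{N-n+1}\Big).
$$

*Proof.* See Appendix C. ∎

For $\mu\le1/2$, $\varepsilon\le\mu/4$ and $n\ge N/2$, this is within a universal constant factor of (4).

## III. Markov Decision Processes

In an MDP, removing one action can make other actions unsafe. We show that almost sure conservation remains possible, at a higher price.

### A. Problem formulation

Consider a finite MDP with an unknown kernel. As in [1], the learner may query any pair $x=(s,a)$ and observe a next state and a damage indicator. Every nonzero next-state probability is at least $\rho$. Let $\mu_x$ be the damage probability of $x$. Call $x$ *defective* if $\mu_x\ge\mu$, and *sound* if $\mu_x\le\mu-\varepsilon$.

**Definition 3.** A set $C$ of pairs is *closed* if every possible successor $s'$ of a pair in $C$ has an action $a'$ with $(s',a')\in C$. A pair is *safe* if it lies in a closed set with no defective pair, and *unsafe* otherwise.

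Thus a pair is safe exactly when some policy starting from it avoids defective pairs forever, with probability one. This is the barrier of [1] with a tolerance $\mu$ at each step. The exposure $E_\infty$ counts queries to unsafe pairs, and a pair is conserved if it is queried infinitely often.

**Assumption 1.** There are $N\ge n\ge1$ pairs $x$, each contained in a closed set $C_x$ of at most $w$ pairs, all sound.

One action per state suffices in addition to $x$, so we may take $w\le|\mathcal S|+1$. The learner does not know $N$, $w$ or $\rho$.

### B. Graded barrier learning

The learner stores the observed transitions, as in [2], and keeps a record for each pair.

> **Algorithm 2: Graded Barrier Learner**
>
> **In each round:**
> 1. For $r\ge0$, let $C(r)$ be the largest set of pairs with current record at most $r$ that is closed under the observed transitions.
> 2. Take the least $r$ with $|C(r)|\ge n$. The candidates are the pairs in $C(r)$.
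> 3. Query a least-queried candidate, store the transition, and update its record.

Unions of closed sets are closed, and $C(r)$ contains every pair when $r$ is large. The algorithm is therefore well defined.

### C. Performance analysis

**Theorem 5.** Under Assumption 1, put $h'=1+\log\frac{wN}{N-n+1}$. Algorithm 2 has the following properties.

1. Almost surely the candidates settle on a closed set of at least $n$ safe pairs.
2. Each defective pair is queried at most $(h'+\omega)/\mathrm{kl}$ times in expectation.
3. If there are $U\ge1$ unsafe pairs, then
$$
\mathbb E[E_\infty]\le U\left(\frac{2+\log U+h'/2}{\gamma}+\frac{2+\log U}{\rho}\right).
$$

*Proof.* See Appendix D. ∎

Compared with bandits, part 2 has an additional $\log w$. This term is necessary even with one action and known deterministic transitions.

**Theorem 6.** Let the MDP consist of $c$ disjoint directed cycles of length $w\ge2$, and let $1\le q<c$. Suppose a learner almost surely conserves a closed set of at least $qw$ pairs when all damage probabilities equal $\mu-\varepsilon$. Then there is a pair $x$ such that, when $\mu_x$ alone is raised to $\mu$,

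$$
\mathbb E[\sigma_x]\ \ge\ \left(\frac qc-\sqrt{\frac{e^\omega}{\log w}}\right)\frac{\log w}{\mathrm{kl}} .
$$

*Proof.* See Appendix E. ∎

**Remark 4.** Here one defective pair makes its whole cycle unsafe, so $w$ plays the role of the lag in [1]. Fix $\mu$, $\varepsilon$, $c$ and $q<c-1$, and let $w$ grow. Theorems 5(2) and 6 then agree in leading order up to the factor $q/c$. In a bandit with the same conservation fraction, the cost per unsafe arm stays bounded.

## IV. Numerical illustration

The table evaluates (4) for $K=1000$ arms, of which $M=50$ are unsafe and $N=950$ are sound. The last two columns give pulls per unsafe arm in units of $1/\mathrm{kl}$, up to an error of at most $\omega$. For $\mu=0.1$ and $\varepsilon=0.01$, this error is below $0.11$.

| Quota $n$ | Ratio $n/N$ | Quarantine Inspector (almost sure) | Relaxed Inspector with $\alpha=1-n/N$ (in expectation) |
|---|---|---|---|
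| 500 | 52.6% | 0.75 | 0.75 |
| 900 | 94.7% | 2.93 | 2.94 |
| 945 | 99.5% | 5.15 | 5.25 |
| 950 | 100% | 7.43 | $\infty$ |

## V. Conclusions

Almost sure conservation is compatible with finite exposure at a positive damage tolerance. It requires approximate knowledge of the number of safe arms, and the ability to readmit an arm. Given these, ranking arms by their record likelihood ratios is exactly optimal. In MDPs the same ranking yields a graded barrier, with an unavoidable logarithmic cost in the size of the closed sets that support safe actions. The exact optimum for MDPs remains open.

## Appendix

### A. Proof of Lemma 1

An increment $\xi$ of $\Lambda_a$ equals $\omega$ on damage and is negative otherwise. Hence $\mathbb E[\xi]$, $\mathbb E[e^{\xi}]$ and $\mathbb E[e^{\xi/2}]$ increase with $\mu_a$, while $\mathbb E[e^{-\xi/2}]$ decreases.

At mean $\mu-\varepsilon$ we have $\mathbb E[\xi]<0$, $\mathbb E[e^\xi]=1$ and $\mathbb E[e^{\xi/2}]=b$. At mean $\mu$ we have $\mathbb E[\xi]=\mathrm{kl}$ and $\mathbb E[e^{-\xi/2}]=b$. Here

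$$
b=\sqrt{\mu(\mu-\varepsilon)}+\sqrt{(1-\mu)(1-\mu+\varepsilon)}\le1-\tfrac12\big(\sqrt\mu-\sqrt{\mu-\varepsilon}\big)^2\le e^{-\gamma}.
$$

A random walk with bounded nonzero increments tends to $-\infty$ if its drift is negative, and is unbounded above otherwise. This proves part 1.

For part 3, use Wald's identity with $\Lambda_a(\tau_a(r))\le r+\omega$, together with $\mathbb P(\Lambda_a(k)\le r)\le e^{r/2}b^k$.

The upper bounds in part 2 are Ville's inequality for the supermartingales $e^{\Lambda_a}$ and $e^{\Lambda_a/2}$, the latter started at time $k$. For the lower bound, a change of measure to mean $\mu$ gives

$$\mathbb P_{\mu-\varepsilon}(R_a>r)=\mathbb E_\mu\big[e^{-\Lambda_a(\tau_a(r))}\big]\ge e^{-r-\omega}.$$

Part 4 follows from $\sum_{k\ge0}\min\{1,ume^{-vk}\}\le1+\int_0^\infty\min\{1,ume^{-vt}\}\,dt$. ∎

### B. Proof of Proposition 1

We use two standard properties of the greedy basis. It minimizes both the sum and the maximum of any weights ordered consistently with the keys. An arm belongs to it exactly when the arm is not spanned by the arms with smaller keys.

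Fix a basis avoiding $F$, and let $r$ be its largest final record, so $\mathbb E[r]\le H_K$. By the first property, no arm with record above $r$ is pulled. Lemma 1 then shows that the expected exposure is finite and that the candidates settle on a basis $W$.

The arms of $W$ are pulled forever, so they are safe and carry their final records. The other arms' final records are at least their current ones. Hence $W$ minimizes $\sum_{a\in B}Y_a$ over all bases $B$.

By the second property, raising one arm's key never removes another arm from the greedy basis. An arm thus leaves the candidates only by setting a record, and the learner stops at records.

Now fix a tolerable $G$ of size $M-1$. Sum (2) over the arms $a\notin G$ for which $G\cup\{a\}$ is tolerable. The remaining arms outside $G$ belong to every basis avoiding $G$. So $W$ also minimizes the restricted sum of the $Y_a$ over these bases. Any competing learner conserves such a basis, while our learner attains equality in (2). Summing over $G$ completes the proof. ∎

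### C. Proof of Theorem 4

Levels are nondecreasing nonnegative integers, so the proof of Lemma 2 applies to them. The final level is the least $j$ with $T_j=\infty$, or infinity if there is none.

For an unsafe arm and $k\ge2^j$, Chernoff's lower-tail bound gives $\mathbb P(T_j>k)\le\exp(-k/2^{j+1})$. Hence $\mathbb E[T_j]\le3\cdot2^j$, and the final level is infinite.

For a sound arm and $2^j\ge4\mu/\varepsilon^2$, the event $T_j<\infty$ requires $\hat\mu(k)\ge p:=\mu-\varepsilon/2$ for some $k\ge2^j$. Apply Ville's inequality to the likelihood ratio of $p$ against $\mu-\varepsilon$. Since $\mathrm{kl}(p,\mu-\varepsilon)\ge(\varepsilon/2)^2/(2p)\ge\gamma$, we obtain

$$\mathbb P(T_j<\infty)\le e^{-\gamma2^j}.$$

Every safe arm is sound for some $\varepsilon$, so it has a finite final level. Lemma 2 now gives the first claim.

Let $J$ be the $n$-th smallest final level among the sound arms. If $J>j$, at least $N-n+1$ of them have $T_j<\infty$. Put $u=(1+\log g)/\gamma\ge8$. For $2^j\ge u$, Markov's inequality gives

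$$\mathbb P(J>j)\le ge^{-\gamma2^j}\le e^{-2^j/u}.$$

Thus $\mathbb P(J>j)\le e^{1-2^j/u}$ for every $j$.

An unsafe arm is pulled at most $\sum_{j\le J}T_j$ times, and its tape is independent of $J$. Therefore

$$
\mathbb E[\sigma_a]\le3+6e\sum_{j\ge0}2^je^{-2^j/u}\le3+12e\int_0^\infty e^{-t/u}\,dt\le34u .
$$

Summing over the unsafe arms gives the bound. ∎

### D. Proof of Theorem 5

*1) The threshold is bounded.* Let $r^*$ be the $n$-th smallest of the $N$ numbers $\max_{y\in C_x}R_y$. The union of the corresponding $n$ sets $C_x$ is closed and has at least $n$ pairs. Its records never exceed $r^*$, so neither does the algorithm's threshold.

A union bound and Markov's inequality give

$$\mathbb P(r^*>r)\le\frac{wN}{N-n+1}\,e^{-r},$$

so $\mathbb E[r^*]\le h'$. A defective pair $x$ is queried at most $\tau_x(r^*)$ times. Since $r^*$ depends only on the tapes of sound pairs, Lemma 1(3) proves part 2.

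*2) The candidates settle.* No pair is queried while its record exceeds $r^*$. By Lemma 1(1), the records change finitely often, and so does the set of observed transitions. The candidate set is therefore eventually constant.

Its pairs are queried forever, so all their successors are observed and none of them is defective. This proves part 1.

*3) Exposure.* Give rank $0$ to the defective pairs. Give rank $j+1$ to an unranked pair if it has a successor all of whose pairs have rank at most $j$, and fix one such successor as its *witness*. Ranked pairs are unsafe, by induction. The pairs never ranked form a closed set with no defective pair. So the ranked pairs are exactly the unsafe ones.

For a defective pair put $Z_x=\tau_x(r^*)$. For any other unsafe pair, let $Z_x$ be the first position of its witness on its tape, so that $\mathbb P(Z_x>k)\le e^{-\rho k}$. Let $Z=\max_xZ_x$.

Suppose some candidate is unsafe, and let $y$ be an unsafe candidate of least rank. If $y$ is defective, its record is at most $r^*$. Otherwise its witness has not yet been observed from $y$, since closedness would then supply a candidate of lower rank. In both cases $y$ has fewer than $Z_y\le Z$ queries, and so the pair actually queried has fewer than $Z$.

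Every unsafe pair is thus queried at most $Z$ times, and $E_\infty\le UZ$. Applying Lemma 1(4) to the two kinds of unsafe pairs gives

$$
\mathbb E[Z]\le2+\frac{1+\log U+h'/2}{\gamma}+\frac{1+\log U}{\rho}.
$$

Part 3 follows because $\gamma,\rho\le1$. ∎

### E. Proof of Theorem 6

The transitions are deterministic, so the pairs act as $cw$ bandit arms. The closed sets are the unions of cycles. Let $C$ be the conserved set. By Lemma 3,

$$
\beta\sum_x\mathbb E_{\{x\}}[\sigma_x]\ \ge\ \mathbb E_\emptyset\Big[\sum_{x\in C}Y_x'\Big],\qquad Y_x'=Y_x\mathbf 1\{Y_x\le w\}. \tag{5}
$$

Put $m=\mathbb E_\emptyset[Y'_x]$. We need two lower bounds on $m$.

First, the rule "query $x$ until $L_x>w$" stops at records. Equality in Lemma 3 and Wald's identity give $m/\beta\ge(\log w)/\mathrm{kl}$. Second, Lemma 1(2) gives

$$
m=1+\int_1^w\mathbb P_\emptyset(Y_x>y)\,dy-w\,\mathbb P_\emptyset(Y_x>w)\ \ge\ e^{-\omega}\log w .
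$$

Let $S_i$ be the sum of $Y'_x$ over cycle $i$. It has mean $wm$ and variance at most $w^2m$. Since $C$ contains at least $q$ cycles, the right side of (5) is at least

$$
qwm-\sum_{i=1}^c\mathbb E_\emptyset|S_i-wm|\ \ge\ qwm-cw\sqrt m .
$$

Dividing by $\beta cw$ shows that some pair has $\mathbb E_{\{x\}}[\sigma_x]\ge(m/\beta)(q/c-m^{-1/2})$. The two bounds on $m$ prove the theorem when its right side is positive. Otherwise the claim is trivial. ∎
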